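# When Is Myopic Play the Only Equilibrium of Strategic Observational Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two forward-looking players receive one private signal each and repeatedly observe each other's binary actions. Migrow (2022) showed that myopic play is an equilibrium when the signal structure is symmetric and posterior means are monotone. We show that in this model it is the only equilibrium outcome, and even the only rationalizable outcome, if both discount factors are at most $(\sqrt5-1)/2$. Strategies are unrestricted. The bound is sharp over the class of symmetric models. With an infinite horizon and a common discount factor close to one, every symmetric model satisfying a local regularity condition, including the normal model, also has a pure equilibrium that fails to aggregate the signals.

## 1. Introduction

A person who learns by watching someone else also influences what she will see. Her action changes the other's beliefs, and hence what the other's next action reveals. If she cares about the future, she may give up some current payoff to obtain better information.

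Migrow (2022) studies this incentive for two players who repeatedly guess the sign of a state. The main theorem there says that, under a symmetric signal structure, myopic play is an equilibrium at all discount factors. That paper also obtains uniqueness among symmetric strategies with one or two thresholds. It asks whether there are equilibria in other symmetric strategies, or in non-symmetric ones.

We strengthen the main theorem from existence to uniqueness among all strategies, on the largest range of common discount factors for which this is possible. For a player with discount factor $\delta_i$ and last date $\bar T$, let $\kappa_i=\sum_{t=2}^{\bar T}\delta_i^t$. Our three results concern Migrow's symmetric model.

First, if $\kappa_i\le 1$ for both players, every Nash equilibrium generates myopic play (Theorem 1). So does every pair of rationalizable strategies. Mixed, non-monotone and non-symmetric strategies are all allowed. With an infinite horizon, the condition is $\delta_i\le(\sqrt5-1)/2$.

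Second, if $\kappa_i>1$ for both players, some symmetric model has a non-myopic perfect Bayesian equilibrium (Theorem 2). For a common discount factor the bound is therefore exact, at every horizon.

Third, sufficiently patient players have other equilibria under ordinary distributions too. With an infinite horizon and a common discount factor close to one, every regular symmetric model has a pure equilibrium in which the players may agree forever on the action that their two signals reject (Theorem 3). Regularity is a local smoothness and non-degeneracy condition, satisfied by the normal model.

Theorems 2 and 3 answer the question about non-symmetric equilibria. Theorem 1 answers the question about symmetric ones when $\kappa_a,\kappa_b\le1$. Otherwise that question remains open.

**Related Literature.** The model, the structure of myopic play and the argument behind Observation 4(ii) come from Migrow (2022). The restricted uniqueness result in that paper covers all discount factors in $(0,1)$, so Theorem 1 contains it only up to our bound.

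Rosenberg, Solan and Vieille (2013) study patient players who trade information about independent states. We use their principle that a non-myopic action must be repaid with later information. The repayment takes two periods in their construction too, and the expression $\delta^2+\delta-1$ appears there. Their main result is a folk theorem.

Geanakoplos and Polemarchakis (1982) and Mossel and Tamuz (2013) study the path to agreement without strategic behavior. Mossel, Sly and Tamuz (2015) and Huang, Strack and Tamuz (2024) study long-run learning by forward-looking agents. Our use of extreme cutoffs resembles arguments for global games (Carlsson and van Damme, 1993). The partition in Theorem 3 is determined by indifference conditions, as in Crawford and Sobel (1982).

## 2. Model

A state $x\in\mathbb R$ has a continuous, full-support density $f$ with mean zero. Players $a$ and $b$ privately observe signals $s_a$ and $s_b$. Given $x$, these are independent, with a full-support density $g(\cdot|x)$ of mean $x$. At dates $t=0,1,\dots,\bar T\le\infty$, the players simultaneously choose publicly observed actions $z_i(t)\in\{-1,+1\}$.

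*Payoffs*: Player $i$ maximizes the expectation of $\sum_t\delta_i^tz_i(t)x$ and does not observe payoffs during play. Here $\delta_i\in(0,1]$, and $\delta_i<1$ if $\bar T=\infty$. Put
$$R_i=\sum_{t=0}^{\bar T}\delta_i^t,\qquad \kappa_i=\sum_{t=2}^{\bar T}\delta_i^t .$$

*Signals and information*: A *symmetric model* is one that satisfies Migrow's two assumptions below. We maintain them throughout.

[S] $f(x)=f(-x)$ and $g(s|x)=g(-s|-x)$.

[E.1] If $S$ is a singleton or has positive measure, $\mathbb E[x\mid s_i,\ s_j\in S]$ is finite and strictly increasing in $s_i$, and takes both signs.

*Strategies and equilibrium*: A strategy assigns a probability of each action to each signal and history. In a perfect Bayesian equilibrium, every type acts optimally at every history, and beliefs follow Bayes' rule after actions of positive probability. Other actions are *unexpected*, and beliefs after them are unrestricted. Play is *myopic* if each action maximizes the current expected payoff. We ignore null sets of types.

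## 3. More on Strategies and Beliefs

*3.1. A change of labels.* Call $s_a$ the type of $a$, and $-s_b$ the type of $b$. Let H denote action $+1$ for $a$ and action $-1$ for $b$. Let L denote the other action. Profiles list $a$'s action first, so agreement in the original labels is HL or LH. Define
$$K(u,v)=\int x f(x)g(u|x)g(-v|x)\,dx .$$
By [S], $K(u,v)=-K(v,u)$. By [E.1], $K(u,v)$ therefore has the sign of $u-v$.

A *plan* is a pure rule of behavior for one type. Let $Z(v)$ be the expected discounted number of times a plan plays H against the opposing type $v$. For either player, the payoff of type $u$ is an increasing affine function of
$$\int K(u,v)Z(v)\,dv. \tag{1}$$
Thus each player wants to play H exactly when her type is the higher one.

**Observation 1.** *Let $\phi\ge0$ be bounded and not almost everywhere zero. If $\int K(u,v)\phi(v)dv\ge0$, then $\int K(u',v)\phi(v)dv>0$ for every $u'>u$.*

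*Proof.* Rescale so that $\phi\le1$. Lyapunov's convexity theorem gives a set $S$ whose indicator has the same integrals as $\phi$ against $K(u,\cdot)$, $K(u',\cdot)$ and $e^{-v^2}$. This set has positive measure. Apply [E.1]. ∎

*3.2. Pools and losses.* A player's *pool* at a history is the function $\phi$ giving the probability that each of her types takes her actions in that history. We identify a set with its indicator. Against the pool $\phi$, put
$$A(u)=\int_{v>u}|K(u,v)|\phi(v)dv,\qquad B(u)=\int_{v<u}K(u,v)\phi(v)dv .$$
Relative to knowing $v$, type $u$ loses $A(u)$ in the current period by playing H, and $B(u)$ by playing L.

Let $A_y,B_y$ be the same integrals, weighted also by the probability that $v$ now plays $y\in\{\mathrm H,\mathrm L\}$. The smallest possible loss in the next period is
$$D(u)=\min\{A_{\mathrm H},B_{\mathrm H}\}+\min\{A_{\mathrm L},B_{\mathrm L}\}.$$
It does not depend on the player's current action.

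**Observation 2.** *(i) If $B(u)>R_iA(u)$, playing H forever is strictly better than any plan starting with L.*

*(ii) If an optimal plan starts with H, then $A(u)-B(u)\le\kappa_iD(u)$.*

*Both statements also hold with H and L, and $A$ and $B$, interchanged.*

*Proof.* Playing H forever loses at most $R_iA$, which gives (i). Part (ii) is immediate at the last date. At other dates, any plan starting with H loses at least $A+\delta_iD$. The player could instead play L, and then repeat the action that is best given the opponent's current move. This loses at most $B+(\delta_i+\kappa_i)D$. ∎

*3.3. Beliefs off the path.*

**Observation 3.** *Consider a Nash equilibrium in which, at date $0$, each player's sufficiently high types play H and her sufficiently low types play L. Some perfect Bayesian equilibrium has the same outcome. It can be taken pure if the Nash equilibrium is pure.*

*Proof.* After date $0$, every pool is bounded on at least one side. Consider the first unexpected action, say by $b$. Take $a$'s updated pool, or her previous pool if her action was also unexpected. Suppose it is bounded above by $c$; the other case is parallel.

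Let $b$ retain this pool as her belief, and let $a$ believe that $b$'s pool is $(c,\infty)$. Freeze these beliefs, and let every type repeat her myopic action. All types considered possible play L for $a$ and H for $b$, so Bayes' rule calls for no updating. Nobody expects to learn, so this continuation is sequentially rational.

A player who acts unexpectedly now learns nothing after that date. Hence the change creates no profitable deviation. Finally, at histories on the path, replace any suboptimal action of any type by an optimal one. Almost every type already acts optimally at the histories she reaches, so the outcome is unchanged. ∎

## 4. Some Properties of Myopic Play

Call a history *level* if both pools are the same non-degenerate interval $I$. The initial history is level.

**Observation 4.** *(i) At a level history, $A(u)>2B(u)$ for all $u$ near the lower end of $I$, and $B(u)>2A(u)$ for all $u$ near its upper end.*

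*(ii) Let $h$ be a level history reached by myopic play. Take any Nash equilibrium of the game starting at $h$ with types restricted to its pool. Using it from $h$, and playing myopically elsewhere on the path, is a Nash equilibrium outcome of the whole game.*

*Proof.* (i) Fix $p$ in the interior of $I$. For $u<p$, let $\phi$ equal $2$ on $I\cap(-\infty,u)$, $1$ on $I\cap(p,\infty)$, and $0$ elsewhere. For $u$ near the lower end, $\int K(p,v)\phi(v)dv<0$. Observation 1 gives $\int K(u,v)\phi(v)dv<0$, so $2B(u)<A(u)$. The upper end is parallel.

It follows that myopic players use a common interior threshold $m$. After HH or LL the history is again level. After HL or LH both know who is higher, and repeat their actions forever.

(ii) Let the players repeat their actions after such an HL or LH, whatever happens later. Consider a type $u<m$ at a level history where the threshold $m$ is used. Suppose she plays H. If the opponent plays H, she knows that L is right. If the opponent plays L, she learns nothing more. Her best continuation is therefore a constant action depending on the opponent's current move.

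That continuation is also available after L, which is better today. The case $u>m$ is parallel. So the myopic action is optimal at each such history, and the specified behavior is optimal from $h$ on. ∎

## 5. Uniqueness

Following Bernheim (1984) and Pearce (1984), consider pairs of strategy sets $(\Sigma_a,\Sigma_b)$ in which every member of either set is an ex ante best response to some lottery over the other. The lottery is independent of the state and signals. A strategy is *rationalizable* if it belongs to such a pair. Every Nash equilibrium strategy is rationalizable, and a union of such pairs is again such a pair.

**Theorem 1.** *In a symmetric model with $\kappa_a,\kappa_b\le1$, every pair of rationalizable strategies generates myopic play almost surely. In particular, myopic play is the unique Nash equilibrium outcome. The condition holds at every horizon if $\delta_a,\delta_b\le(\sqrt5-1)/2$.*

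*Proof.* Existence is Migrow's Theorem 1. Fix sets $(\Sigma_a,\Sigma_b)$ as above. We show by induction on the date that all their strategies have the myopic pools at every history reached by myopic play.

Suppose this holds at a history $h$. It then holds for lotteries over these strategies as well. So under each strategy, almost every type in the pool acts optimally at $h$ against the lottery that supports the strategy. If HL or LH has occurred, each type knows who is higher and repeats her action. Suppose instead that $h$ is level, with pool $I$.

**Step 1.** Let $l$ be the largest point such that, under every strategy in either set, the types of $I$ below $l$ play L at $h$. Let $r$ be the smallest point such that the types above $r$ play H under every such strategy.

Since $D\le B$ and $\kappa_i\le1$, Observation 2(ii) shows that H requires $A\le2B$. Likewise, L requires $B\le2A$. By Observation 4(i), $l\le r$ and both points are interior to $I$. Hence $S=I\setminus(l,r)$ has positive measure.

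**Step 2.** By the definition of $l$, there are types $u_k\downarrow l$, possibly of different players and facing different lotteries, for which H is optimal. Under each lottery, opposing types below $l$ play L and those above $r$ play H. Therefore
$$A(u_k)-B(u_k)\le D(u_k)\le B_{\mathrm H}+A_{\mathrm L}\le\int_{(l,u_k)}K(u_k,v)dv-\int_{(u_k,r)}K(u_k,v)dv,$$
where $(u_k,r)$ is empty if $u_k\ge r$. Equivalently,
$$\int K(u_k,v)\phi_k(v)dv\ge0,\qquad \phi_k=\mathbf 1_I+\mathbf 1_{(l,u_k)}-\mathbf 1_{(u_k,r)} .$$
The weights $\phi_k$ lie in $[0,2]$ and converge almost everywhere to $\mathbf 1_S$. Observation 1 and dominated convergence give
$$\int_SK(p,v)dv\ge0\quad\text{for every }p>l. \tag{2}$$
The same argument at $r$ gives
$$\int_SK(p',v)dv\le0\quad\text{for every }p'<r. \tag{3}$$

**Step 3.** If $l<r$, choose $l<p<p'<r$. Then (2) and (3) contradict Observation 1. So $l=r$ and $S=I$. Now (2) and (3) identify this common cutoff as the myopic threshold, which completes the induction.

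For the last assertion, $\kappa_i\le\delta_i^2/(1-\delta_i)\le1$ whenever $\delta_i\le(\sqrt5-1)/2$. ∎

## 6. Multiplicity

**Theorem 2.** *Fix a horizon and discount factors with $\kappa_a,\kappa_b>1$. Some symmetric model, with smooth densities and monotone likelihood ratios, has a perfect Bayesian equilibrium, possibly mixed, in which each player chooses $+1$ at date $0$ whenever $s_i\ge-1$.*

The myopic threshold at date $0$ is zero, so this equilibrium is not myopic. In it, an initial $-1$ is read as very bad news. The opponent then almost always follows it, and her actions become nearly useless. Mildly pessimistic types play $+1$ to avoid this.

*Proof.* **Step 1: the model.** Choose $\beta<1$ with $\beta\kappa_i>1$ for both players. Let $N$ be large and $\gamma=1/N$. Let $\nu$ place mass $1/2$ at each of $\pm1$, mass $\beta/N$ at each of $\pm N$, and mass $N^{-2}$ at each of $\pm2N$. Let $\mu$ be the density of its convolution with a centered normal distribution of small variance $\eta$.

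Put $\Lambda(\theta)=\log\int e^{\theta s}\mu(s)ds$. This function is even and $\Lambda''\ge\eta$, so $x=\Lambda'(\theta)$ is a smooth odd change of variable on $\mathbb R$. Define
$$g(s|x)=e^{\theta s-\Lambda(\theta)}\mu(s),$$
and give $\theta$ a density proportional to
$$\frac{\theta}{\Lambda'(\theta)}\,e^{2\Lambda(\theta)-\theta^2/(2\eta)} .$$
This is integrable, with all moments, when $2\eta^2<1$. Signals have mean $x$, and [S] holds. Observing $s_i$ tilts a full-support posterior by $e^{\theta s_i}$, which gives [E.1].

A Gaussian integral shows that $K(u,v)$ is a positive multiple of
$$\mu(u)\mu(v)\psi(u-v),\qquad \psi(y)=ye^{\eta y^2/2}.$$
For a given type we drop the constant and the factor $\mu(u)$. Then $A$ decreases and $B$ increases in the player's type. As $\eta\to0$, the neighborhood of an atom $y$ contributes $\nu(\{y\})(u-y)$ to the gain from H, uniformly for bounded $u$. Below, $o(1)$ refers to taking $\eta\to0$ and then $N\to\infty$.

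**Step 2: a restricted game.** Write $u$ for $a$'s type and $v$ for $b$'s. Impose these rules:

(R1) At date $0$, $a$ plays H if $u\ge-1-\gamma$.

(R2) At date $1$ after HL, $a$ plays L if $|u+1|\le\gamma$.

(R3) At date $1$ after LL, $a$ plays L. Unless the date-$1$ profile is again LL, $a$ plays L and $b$ plays H from date $2$ on.

Impose also their mirror images (R1′)–(R3′), obtained by exchanging the players, negating types, and exchanging H and L.

The restricted game has a Nash equilibrium, by an argument in the style of Milgrom and Weber (1985). Represent a strategy by its pools at all histories. The permitted strategies form a convex subset of a countable product of balls in $L^\infty$, compact in the product weak* topology.

Each date's payoff is, up to a constant, a finite sum of terms $\iint K(u,v)\phi(u)\phi'(v)\,du\,dv$. These are jointly continuous, because $K$ is an $L^1$ limit of finite sums of products. The sum over dates converges uniformly. A game with compact convex strategy sets and continuous payoffs, affine in each player's own strategy, has an equilibrium (Glicksberg, 1952). Fix one.

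Observation 2(i) yields the following facts and their mirror images. In each case the required constant plan is permitted, and it suffices to check the boundary type.

(F1) At date $0$, types $u\le-N+\gamma$ play L. Here $A\ge N/2$ and $B=o(1)$.

(F2) At date $1$ after HL, types $u\ge1-\gamma$ play H. The opposing pool contains $(-\infty,1+\gamma]$ and lies below $N-\gamma$. Hence $B=1+\beta+o(1)$ and $A=o(1)$.

(F3) At date $1$ after LL, types $v\ge-N-\gamma$ play H. The opposing pool contains $(-\infty,-N+\gamma]$ and lies below $-1-\gamma$. As $\eta\to0$, we have $B\to N^{-2}(N-\gamma)$ and $A\to\beta N^{-2}$.

**Step 3: the rules do not bind.** We show that each type of $a$ has an unrestricted optimal plan obeying the rules. The argument for $b$ is its mirror image.

Consider (R1). For $u\ge2R_a$, Observation 2(i) makes H strictly optimal, since $B\ge2R_a-o(1)$ and $A\le\beta+o(1)$. So let $-1-\gamma\le u\le2R_a$.

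If $a$ starts with L, the types of $b$ near $-N$, $-1$ and $1$ all act alike forever, by (R1′), (F3) and (R3). Her payoff (1) is then at most
$$(\delta_a+\kappa_a)(u+\beta)^++o(1).$$
If she starts with H and observes L, then at date $1$ the types near $1$ play H, and those near the negative atoms play L. By acting myopically on this information, she obtains at least
$$u+\delta_a(u+\beta)^++\kappa_a\Big[\beta+\frac{u+1}2+\frac{(u-1)^+}2\Big]-o(1).$$
Up to $o(1)$, the difference is at least $\kappa_a\beta-1$ for $u\le-\beta$. It equals $u+\kappa_a(1-u)/2\ge(1-\beta)/2$ for $-\beta\le u\le1$, and it equals $u$ for $u\ge1$. So H is strictly optimal.

Consider (R2). Playing H loses $1+o(1)$ at once. Playing L, and then always the opposite of $b$'s date-$1$ action, loses $\beta+o(1)$ in total. So L is strictly optimal.

Consider (R3), which now matters only for $u<-1-\gamma$. Both after LL and after a further H by $b$, we have $A\ge1-o(1)$ and $B\le\beta+o(1)$. Wherever the rule prescribes L, that action is myopically optimal, and H would bring no extra information.

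Finally, consider (R3′). After HH, all types of $b$ play H at date $1$. If $a$ plays L at that date, she never learns anything more. Such a plan is no better than one of the two constant plans, both of which are permitted.

The profile is therefore a Nash equilibrium of the unrestricted game. Observation 3 makes its outcome perfect Bayesian, and (R1) and (R1′) give the stated behavior. ∎

Call a symmetric model *regular* if $K$ is twice continuously differentiable near $(0,0)$ and $\partial_uK(0,0)>0$. With a normal prior and normal signal errors of equal variance, $K$ is $u-v$ times a smooth positive function. That model is therefore regular.

**Theorem 3.** *There is $\bar\delta<1$, independent of the model, with the following property. If $\bar T=\infty$ and $\delta_a=\delta_b\in(\bar\delta,1)$, every regular symmetric model has a pure perfect Bayesian equilibrium in which, with positive probability, the players eventually agree forever on the action opposite to the sign of $\mathbb E[x|s_a,s_b]$.*

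Myopic play never has this outcome. The proof is in the Appendix.

## 7. Conclusions

With an infinite horizon and a common discount factor, myopic play is the unique equilibrium outcome of every symmetric model if and only if $\delta\le(\sqrt5-1)/2$. In that range it follows from rationalizability alone. Near $\delta=1$, every regular symmetric model also has an equilibrium that fails to aggregate information.

We have not determined where multiplicity begins in the normal model. Nor have we settled the general case $\kappa_a\le1<\kappa_b$, or the existence of symmetric non-threshold equilibria above the bound.

## Appendix

**Proof of Theorem 3.** Put $R=1/(1-\delta)$ and $\epsilon=R^{-1/3}$. All estimates are for $\epsilon\to0$, with absolute constants.

Under myopic play, HH followed by repeated LL produces level histories with pools $(0,m_t)$. These shrink to zero. Indeed, if $m_t\downarrow m>0$, then $\int_0^{m_t}K(m,v)dv\le0$ for all $t$, whereas the limit of these integrals is positive.

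By regularity, $K(u,v)=(u-v)k(u,v)$ near the origin, with $k$ positive and continuously differentiable. Choose a late enough history and rescale its pool to $(0,1)$. After multiplying $K$ by a constant, we may assume
$$|k-1|\le\epsilon^3,\qquad|\partial_uK-1|\le\epsilon^3 .$$
By Observations 3 and 4(ii), it suffices to construct a pure Nash equilibrium with the stated property on this pool. We restart the clock at $0$.

**Step 1: the strategies.** We will choose increasing cutoffs $(c_n)_{n\in\mathbb Z}$ with limits $0$ and $1$. *Cell* $j$ is $C_j=(c_{j-1},c_{j+1})$. The odd cells partition $a$'s types, and the even cells partition $b$'s. All types in cell $j$ use the same plan $\pi_j$.

A *consultation* has an asker, a responder, and a list $q_1<q_2<\cdots$ of the asker's cells, called *questions*.

- On its $i$th date, the responder plays L. The asker plays L if her cell is $q_i$, and H otherwise.
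- If she plays L, she has *asked* $q_i$. On the next date she plays H, and the responder answers H if her own cell exceeds $q_i$, and L otherwise. Thereafter the responder repeats the answer and the asker plays its opposite.
- If no question is asked, the asker plays H and the responder L forever.

At date $0$, $a$ plays H if her cell is at least $1$, and $b$ plays H if hers is at least $6$. Play continues as follows.

- After LH, both repeat their actions forever.
- After HL, there is a consultation with asker $a$ and questions $Q_0=\{1,3\}$.
- After LL, the players take turns to move: $b$ at odd dates and $a$ at even dates. At date $t\ge1$, put $n=-5t$ and
$$T_t=\{n+5,n+7,n+9\},\qquad Q_t=\{n-7,n+1\},$$
with $n+3$ added to $Q_t$ when $t\le2$. The mover plays H if her cell is in $T_t\cup Q_t$, and L otherwise. The other player plays L. An H by the mover opens a consultation, beginning at the next date, with her as asker and questions $Q_t$.
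- After HH, play is the reflection of play after LL. The reflection sends index $j$ to $5-j$ and exchanges H and L.

After an unexpected action, the opponent plays L at all later dates.

Call $T_t$ a *block*. A cell *leaves* when it first plays H along the history LL, LL, …. Each cell $j\le4$ belongs to exactly one $T_t$ or $Q_t$. The definitions give two properties.

(P1) For each question $q$, the cells $q\pm1$ belong to one opposing block. Two cells of a block act differently only after a question lying between them is asked.

(P2) Unless the first profile is HH, within a bounded number of dates after the first cell leaves, the higher cell plays H forever and the lower cell L forever. The reflected statement holds after HH.

By (P2), if both types lie in $(c_0,c_1)$, play settles on HL even when $a$'s type is the lower one. It remains to make the strategies an equilibrium.

**Step 2: the cutoffs.** We make type $c_n$ indifferent between $\pi_{n-1}$ and $\pi_{n+1}$. Let $Z_j$ be the function in (1) for $\pi_j$. For $n\le5$, put
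$$\Delta_n=\delta^{-t_n}(Z_{n+1}-Z_{n-1}),\qquad t_n=\max\{0,\lfloor-n/5\rfloor\}.$$
Neither plan plays H before date $t_n-O(1)$. By (P2),
$$\Delta_n=R\,\mathbf 1_{C_n}+O(1). \tag{4}$$

Let $\ell_j$ count the L's that cell $j$ plays against much lower cells. It equals $t$ on $T_t$ and $t+1$ on $Q_t$, and $\ell_5=\ell_6=0$. On cells at most $n-30$, $\Delta_n$ is a constant $\lambda_n+O(1/R)$, where $\lambda_n=\ell_{n-1}-\ell_{n+1}$.

On cells at least $n+30$, $\Delta_n$ is exactly zero if $n<0$, and we put $\lambda'_n=0$. For $0\le n\le5$ it is a constant $\lambda'_n+O(1/R)$ there. Counting actions gives
$$(\lambda_0,\dots,\lambda_5)=(1,0,0,0,1,1),\qquad(\lambda'_0,\dots,\lambda'_5)=(1,0,0,0,0,2).$$

Put $d_n=R(c_{n+1}-c_n)^2$ and $F_n=-2\int K(c_n,v)\Delta_n(v)dv$. When the gaps at bounded distance from index $n$ are $O(\epsilon c_n)$, integration gives
$$F_n=d_n-d_{n-1}-\lambda_nc_n^2+\lambda_n'(1-c_n)^2+O(\epsilon^2c_n^2). \tag{5}$$
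We need $F_n=0$ for $n\le5$, and the reflections of the equations with $n<0$.

For $n<0$, define
$$y_n=d_n/c_{n+1}^2,\qquad p_n=-\ell_n-\ell_{n+1}-2n/5,\qquad \xi_n=\epsilon(y_n-p_n).$$
The sequence $p_n$ is bounded, and $p_n-p_{n-1}=\lambda_n-2/5$. Define $y'_n,\xi'_n$ in the same way from the reflected cutoffs $1-c_{5-n}$. Parametrize the cutoffs by the compact box
$$\xi_n,\xi_n'\in[\tfrac14,1]\ \ (n<0),\qquad d_n-d_{n-1}\in[-2,2]\ \ (0\le n\le4),\qquad c_0\in[\tfrac15,\tfrac45].$$
Each point gives increasing cutoffs with the required limits, and with gaps of exact order $\epsilon\min\{c_n,1-c_n\}$. So (5) applies throughout the box.

Let $\Phi(y)=y/(1-\sqrt{y/R})^2$. For $n<0$, (5) becomes
$$\frac{F_n}{c_n^2}=\Phi(y_n)-y_{n-1}-\lambda_n+O(\epsilon^2)
=\frac{\xi_n-\xi_{n-1}}{\epsilon}+2\xi_n^{3/2}-\frac25+O(\epsilon). \tag{6}$$
This is negative at $\xi_n=1/4$ and positive at $\xi_n=1$. The same holds for the reflected equation and $\xi_n'$. For $0\le n\le4$, $F_n$ is negative at $d_n-d_{n-1}=-2$ and positive at $d_n-d_{n-1}=2$. Finally,
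$$-F_5=y_{-1}c_0^2-y'_{-1}(1-c_5)^2+O(1)$$
is negative at $c_0=1/5$ and positive at $c_0=4/5$.

Each coordinate is thus paired with a function that is negative on its lower face and positive on its upper face. Each function is continuous and depends on finitely many coordinates. Subtract the function from its coordinate and project back onto the interval. This continuous map of the box has a fixed point, by the Schauder–Tychonoff theorem. The signs on the faces force all the functions to vanish there. Fix these cutoffs.

We also need their location. Since $\Phi'(y)=(1-\sqrt{y/R})^{-3}\ge1+\epsilon$ on the relevant range, (6) shows that $G=\sup_n|y_n-y_n'|$ satisfies $(1+\epsilon)G\le G+O(\epsilon^2)$. So $G=O(\epsilon)$. Summing (5) over $0\le n\le5$ now gives $(y_{-1}+3)[(1-c_5)^2-c_0^2]=O(\epsilon)$. Hence
$$c_0+c_5=1+O(\epsilon^2). \tag{7}$$
By (5), the ratio of adjacent gaps is $1+O(\epsilon)$.

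**Step 3: comparison of the prescribed plans.** By (4) and the support of $\Delta_n$, for every $u\in(0,1)$ and $n\le5$,
$$\frac{d}{du}\int K(u,v)\Delta_n(v)dv\ge\tfrac12R(c_{n+1}-c_{n-1})-O(c_n)>0 .$$
The reflection covers $n\ge6$. Type $u$ therefore prefers $\pi_{n+1}$ to $\pi_{n-1}$ exactly when $u>c_n$. So her own plan is the best of her player's prescribed plans.

Fix a type $u$ and an optimal plan among all plans, which exists by compactness and discounting. We show that it coincides with some $\pi_j$ against the opponent's strategy.

Define the *position* $\zeta$ of $u$ by giving $c_n$ position $n$ and interpolating linearly. By (7), the date-$0$ myopic threshold, which is $1/2+O(\epsilon^3)$, has position $5/2+o(1)$.

We treat $\zeta\le7$ and use reflection for the rest. The strategies are invariant under reflection except after HL. About that branch, the reflected arguments need only that cells at least $5$ act alike there, and that H forever is best there for $a$ if $\zeta>5$.

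Let $\sigma$ be the length of the gap containing $u$, which is of order $\epsilon u$. The *stake* in an opposing cell $i$ is $w_i=\int_{C_i}K(u,v)dv$. It has the sign of $\zeta-i$ when $|\zeta-i|\ge1$, and
$$w_i=2\sigma^2(\zeta-i+o(1))\quad\text{for }|\zeta-i|\le100. \tag{8}$$
The cells below this window have a total stake of order $u^2$, which outweighs all stakes in the window.

**Step 4: what an optimal plan must learn.** Let $t_0\ge0$ be the first date with $\zeta>-5t_0-40$. We first show that the plan plays L before $t_0$ while the opponent has not left.

Take $t<t_0$ and $n=-5t$. Let $W$ be the union of the opposing cells at most $n-8$. If the player plays H at $t$, these cells act alike forever, and all other remaining cells have negative stakes. Her continuation payoff is thus less than $R(\int_WK)^+$.

Playing L forever gives $0$. Playing L for six dates, and then H forever if the opponent has still not left, gives $\delta^6R\int_{W'}K$. Here $W'\subset W$, and $W\setminus W'$ is a nonempty union of cells with indices in $[n-32,n-8]$. So for an absolute constant $C>0$,
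$$R\int_WK-\delta^6R\int_{W'}K\le-CR\epsilon^2c_n^2+6c_n^2<0 .$$
Hence H is not optimal. If the opponent leaves before $t_0$, her cell is at least $\zeta+33$, and L forever is optimal.

Say that a plan *separates* two opposing cells if they produce different action sequences against it. We claim:

(∗) An optimal plan separates any two opposing cells $i,i'$ within distance $30$ of $\zeta$ such that $i+\frac14\le\zeta\le i'-\frac14$.

Measure losses from the history at $t_0$ at which nobody has left, relative to knowing the opponent's cell. By (P2) and (8), the player's own prescribed plan loses $O(u^2)+o(R\sigma^2)=o(R\sigma^2)$. A plan that does not separate $i$ and $i'$ loses at least $R\min\{w_i,-w_{i'}\}\ge R\sigma^2/4$. This proves (∗).

**Step 5: behavior as responder.** Suppose the opponent opens a consultation at date $t$. Let $n=-5t$ and assume $\zeta<n+21/4$. We claim that the plan plays L until a question is asked. After question $q$, it plays H forever if $u>c_q$, and L forever otherwise.

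After the question, the player knows the opponent's cell and acts myopically. By (P1), $\Delta_q$ is a positive multiple of $\mathbf 1_{C_q}$. So $F_q=0$ makes $c_q$ her exact myopic threshold.

Before a question, H ends all later learning. It is therefore suboptimal whenever L is myopically better. This covers $t=0$, when the asker's pool contains all high cells. It also covers $\zeta<n-8$.

Otherwise, by (8), the myopic action is found by comparing $\zeta$ with the average index of the asker's remaining cells. If at most one question remains, that average is at least $n+11/2$, so L is better. If $q_i$ is due and $q_{i+1}$ exists, the average is $q_{i+1}+2$. For $\zeta\le q_{i+1}+1$, L is again better. For larger $\zeta$, H would leave $q_{i+1}$ and $n+7$ unseparated, contrary to (∗).

**Step 6: the optimal plan is prescribed.**

*Case 1: the plan separates $q-1$ and $q+1$ for one of the player's own questions $q\in Q_t$ with $|\zeta-q|<5/4$.* By (P1), it follows $\pi_q$ up to asking $q$. What she learns afterwards does not depend on her actions, so she acts myopically. She plays H on the answer date and after the answer L, because the low cells dominate. After the answer H she plays L; otherwise she would have done strictly better by not asking.

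If the opponent opens a consultation first, Step 5 applies. Opposing questions are at distance at least $3$ from $q$, so her answers agree with $\pi_q$. In the remaining branches, $a$ sees H at date $0$ and plays L forever. The plan is therefore $\pi_q$.

From now on, suppose that neither Case 1 nor its reflection applies. By (∗), $\zeta$ is at distance more than $3/4$ from each of the player's own questions.

*Case 2: $n+15/4<\zeta<n+41/4$, where $n=-5t$ for one of her own blocks $T_t$ with $t\ge2$.* Her questions $n+3$ and $n+11$ border this block. If $\zeta<n+17/4$, cells $n+2$ and $n+4$ are unseparated, since Case 1 fails. If $\zeta>n+39/4$, cells $n+10$ and $n+12$ are unseparated. In every case, (∗) shows that $n+10$ is separated from both $n+4$ and $n-2$.

Suppose she plays H before date $t$ while the opponent has not left. If this H is expected, $n+4$ and $n+10$ remain unseparated, since none of her questions lies between them. If it is unexpected, $n-2$ and $n+10$ remain unseparated, since both are due to leave at $t-1$. So she plays L before $t$.

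If the opponent leaves before $t$, Step 5 applies, or else the first profile is LH and L forever is optimal. Otherwise all remaining cells are at most $n+4$. Each class of unseparated cells then has a positive total stake: only $w_{n+4}$ can be nonpositive, and in that event $n+2$ is in the same class. So she plays H forever from $t$. The plan is $\pi_j$ for some $j\in T_t$.

*Case 3: the player is $b$ and $-5/4<\zeta<21/4$.* If the plan starts with L, the preceding paragraph with $t=1$ shows that it is $\pi_0$, $\pi_2$ or $\pi_4$.

If it starts with H, cells $1,3,5$ are unseparated, as are all cells at most $-1$. By (∗), $\zeta<5/4$ or $\zeta>19/4$. In the first event, her best continuation is to play forever the opposite of $a$'s initial action. This is also available after L, which is strictly better at date $0$, a contradiction. In the second event, cells $3$ and $5$ are unseparated, and the reflection of Case 2 with $t=2$ applies.

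*Case 4: the player is $a$ and $15/4<\zeta<25/4$.* As in Case 2, every unseparated class of cells at most $4$ has a positive stake, and every class of cells at least $6$ has a negative stake. From date $1$ she therefore plays the opposite of $b$'s initial action. At date $0$ she takes the myopic action H. This is $\pi_5$.

These cases and the reflections of Cases 1 and 2 cover all types. By Step 3, each type's own plan is optimal. ∎
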